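\documentclass[]{article}
\usepackage{times,url}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fail}{\textsc{fail}}

\title{On the Optimal Size of Sketches for the $l_p$ Distances\\ (For Every Real $p>2$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large data matrix $\mathbf{A}\in\R^{n\times D}$ is often replaced by short sketches of its rows, from which the $l_p$ distances are estimated. For even $p>2$, Li (2008) did this by projecting coordinatewise powers of the rows. The variance of that estimator grows with both the dimension $D$ and the marginal norms. The best linear sketches found since then also have size polynomial in $D$.

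This paper studies how many bits are needed, for every real $p>2$. Let $\eps$ be the accuracy and let $R$ bound the marginal norms, measured in units of the distance of interest. The answer is governed by the effective dimension $\Lambda=\min\{D,(R/\eps)^p\}$, through
$k^*=\Lambda\log(1+\eps^{-2}\Lambda^{-2/p})$. This quantity is $O(R^{p-2}\eps^{-p})$ however large $D$ may be.

We analyze two strategies. If a sketched row is compared with a known query, the optimal size is $\Theta(k^*)$ bits, with no logarithmic loss. If both rows are sketched, we attain the same size up to a factor $1+\eps^\gamma\log\Lambda$, where $\gamma>0$ depends only on $p$.
\end{abstract}

\section{Introduction}

This study concerns the space needed for estimating
\[
d=d_{(p)}=\sum_{i=1}^D|x_i-y_i|^p,\qquad p>2,
\]
where $x$ and $y$ are rows of a matrix $\mathbf{A}\in\R^{n\times D}$ and each row is compressed without access to the others.

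Li \cite{Li08} treated even $p$ by expanding $d$ into two marginal norms and $p-1$ inner products, and estimating the latter from $k$ random projections. The estimator is unbiased. For $p=4$ and $\|x\|_4,\|y\|_4\le R$, its variance formula \cite[Lemma 1]{Li08} gives $O(R^8\sqrt D/k)$. This order is attained at $x=y\propto(1,D^{-1/4},\dots,D^{-1/4})$, so a standard error $\eps$ takes about $R^8\sqrt D\eps^{-2}$ real numbers per row. Li, Mahoney and She \cite{LMS} added an estimator for nearly identical rows. Estimators based on weighted samples of the rows were developed by Cohen \cite{Cohen}.

For general $p>2$, the strongest worst-case guarantees come from linear sketches for frequency moments \cite{IW,AKO,Ganguly,GW}. Ganguly \cite{Ganguly} obtains relative error $\eps$ from
\begin{equation}\label{eq:ganguly}
O\left(D^{1-2/p}\left(\eps^{-2}+\eps^{-4/p}\log D\right)\right)
\end{equation}
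words, each of logarithmic length. A linear sketch needs $\Omega(D^{1-2/p}\eps^{-2})$ measurements if $\eps\ge D^{-1/p}$ \cite{LW}, and $\Omega(D^{1-2/p}\log D)$ measurements even for constant $\eps$ \cite{ANPW}. An arbitrary protocol, even an interactive one, needs $\Omega(D^{1-2/p})$ bits \cite{BJKS} (see also \cite{SS}). These results leave logarithmic gaps for nonlinear sketches. They also do not say how much is saved when the marginal norms are moderate compared with the distance, which is the situation in which the method of \cite{Li08} is useful.

As is customary for distance sketches \cite{AKR}, we first fix a distance scale, which we take as the unit. Given $1\le R\le\infty$ and $\eps>0$, we ask for an estimator $\hat d$ such that
\begin{equation}\label{eq:goal}
\Pr\left(|\hat d-\min\{d,1\}|\le\eps\right)\ge\frac23
\quad\text{whenever }\|x\|_p,\|y\|_p\le R.
\end{equation}
Such an estimator separates distances at least $1$ from distances at most $1-3\eps$. The encoder and the decoder share random numbers, which, like a projection matrix, are not counted in the size. In the {\em symmetric strategy} the decoder sees sketches of both $x$ and $y$. In the {\em asymmetric strategy} it sees a sketch of $x$ and all of $y$, as when stored rows are compared with a query. Let $k_s$ and $k_a$ be the smallest numbers of bits per sketch for which (\ref{eq:goal}) is possible. Clearly $k_a\le k_s$. Put
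\[
\Lambda=\min\{D,(R/\eps)^p\},\qquad
k^*=\Lambda\log\left(1+\frac1{\eps^2\Lambda^{2/p}}\right),\qquad
\gamma=\min\left\{1,\frac{p-2}4\right\}.
\]

\begin{theorem}\label{thm:main}
Let $p>2$ be real and $\eps_0=4^{-p}/8$. For all $D\ge1$, $1\le R\le\infty$ and $0<\eps\le\eps_0$,
\[
k_a=\Theta(k^*),\qquad k_a\le k_s=O\left(k^*(1+\eps^\gamma\log\Lambda)\right).
\]
The constants depend only on $p$.
\end{theorem}

The formula has three regimes:
\[
k^*\asymp
\begin{cases}
D\log\left(2/(\eps D^{1/p})\right), & D\le\eps^{-p},\\
D^{1-2/p}\eps^{-2}, & \eps^{-p}\le D\le(R/\eps)^p,\\
R^{p-2}\eps^{-p}, & D\ge(R/\eps)^p.
\end{cases}
\]
In the last regime the size of both sketches is independent of $D$, so the gain over \cite{Li08,LMS} and over (\ref{eq:ganguly}) is unbounded. There is a gain even with no assumption on the norms ($R=\infty$). The symmetric sketch then needs only (\ref{eq:ganguly}) {\em bits}, by Lemmas \ref{lem:dim} and \ref{lem:far}, and the asymmetric sketch needs only $O(D^{1-2/p}\eps^{-2})$ bits. For constant $\eps$, a single message therefore meets the interactive lower bound of \cite{BJKS} up to a constant factor.

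A linear sketch works at all distance scales at once, whereas (\ref{eq:goal}) concerns one scale. For the dimension-free bound, all larger scales can be added at constant cost.

\begin{corollary}\label{cor:rel}
Let $0<r\le1$, $0<\eps\le\eps_0$ and $\|x\|_p,\|y\|_p\le1$. In any dimension, an asymmetric sketch of $O(r^{2-p}\eps^{-p})$ bits gives $|\hat d-d|\le\eps\max\{d,r^p\}$ with probability at least $2/3$. This size is optimal if $D\ge(r\eps)^{-p}$. A symmetric sketch needs at most an additional factor $O(1+\eps^\gamma\log(1/r))$.
\end{corollary}

The symmetric bound is optimal when $\eps^\gamma\log\Lambda=O(1)$, for example when either $R$ or $D$ is at most a fixed power of $1/\eps$. For constant $\eps$ it leaves a gap of order $\log\Lambda$, which we have not closed. Our results concern space only: the decoders use exhaustive search, and the estimators are not exactly unbiased.

\subsection{The Methodology}

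In place of the binomial expansion, we decompose $|t|^p$ by magnitude. Fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ for $|t|\le1$ and $1$ for $|t|\ge2$. Let
\[
F_0(t)=|t|^p\chi(t),\qquad F_1(t)=|t|^p\left(\chi(t)-\chi(t/2)\right).
\]
Both functions are smooth, and $F_1$ is supported on $1\le|t|\le4$. By telescoping,
\begin{equation}\label{eq:decomp}
|t|^p=F_0(t)+\sum_{l\ge1}2^{-lp}F_1(2^lt)=\sum_{l\in\Z}2^{-lp}F_1(2^lt).
\end{equation}
We treat the weights $2^{-lp}$ as sampling rates, in a smooth version of the level sets of Indyk and Woodruff \cite{IW}. This reduces the task to estimating sums $\sum_iF(w_i)$ in which only the large entries of $w$ count.

Two further steps lead to the optimal size. First, the large entries must be located, which normally costs a logarithmic factor. In the asymmetric strategy we avoid this factor by encoding a randomly perturbed row, with noise that is bounded and has a smooth density. Second, each row discards its own small entries, which removes the dependence on $D$. The resulting bias is corrected over a sequence of thresholds whose costs form a geometric series.

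\subsection{Paper Organization}

Section \ref{sec:sums} estimates sums of smooth functions under the two strategies. Sections \ref{sec:dim} and \ref{sec:margin} give estimators of $d$ whose sizes depend on $D$ and on $R$, respectively. Section \ref{sec:far} deals with distant pairs and completes the upper bounds. Section \ref{sec:lower} gives the lower bound.

We write $z=x-y$, and $\log$ is to base $2$. The abbreviation w.h.p.\ means ``with probability at least $1-\eta$,'' where $\eta>0$ is any prescribed constant. The constants $C$ and those in $O(\cdot)$ depend only on $p$, $\eta$ and quantities declared constant. Different steps use independent randomness.

\section{Random Projections for Sums of Smooth Functions}\label{sec:sums}

In this section $a,b\in\R^U$ are transformed versions of $x$ and $y$, with $U\ge2$, and $w=a-b$. The parameters $V,Q\ge1$ are fixed in advance.

\subsection{Storing the Projections in Few Bits}

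The projections of $a$ and $b$ may be very large, but only their differences are needed. A linear hash exploits this, as in K\"orner and Marton \cite{KM}.

\begin{lemma}\label{lem:hash}
Let $A\ge0$. Vectors $u,v\in\Z^N$ have symmetric sketches of $O(N\log(2+A/N))$ bits from which, w.h.p., the decoder returns $u-v$ if $\|u-v\|_2^2\le A$, and returns \fail{} otherwise.
\end{lemma}
\begin{proof}
See Appendix \ref{app:hash}.
\end{proof}

We apply this to randomly rounded CountSketch projections \cite{CCF}.

\begin{lemma}\label{lem:proj}
Let $\|w\|_2^2\le V$, $0<s\le1$ and $t\ge1$. There are $t$ independent random vectors $W\in\R^U$, each satisfying
\begin{equation}\label{eq:cov}
\E W=w,\qquad \E\langle c,W-w\rangle^2\le s^2\|c\|_2^2\quad\text{for all }c\in\R^U,
\end{equation}
such that w.h.p.\ the decoder obtains all of them from symmetric sketches of
\[
O\left(tU\log\left(1+\frac V{s^2U}\right)\right)=O\left(\frac{tV}{s^2}\right)\quad\text{bits.}
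\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:proj}.
\end{proof}

Among the $U$ coordinates of $W$, some will be large by accident. To rule them out we use a {\em pilot}, that is, a vector $\tilde w$ with $\|\tilde w-w\|_\infty\le1/4$. We call a procedure {\em safe} if, for every $a$ and $b$, it w.h.p.\ returns either a pilot or \fail. The two strategies differ only in how they produce the pilot.

\subsection{The Symmetric Strategy}

\begin{lemma}\label{lem:sym}
There is a safe symmetric procedure of size
\[
O\left(\min\{V\log U,\ U\log(2+V/U)\}\right)
\]
that w.h.p.\ returns a pilot if $\|w\|_2^2\le V$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:sym}.
\end{proof}

\subsection{The Asymmetric Strategy}

If the decoder knows $b$, the factor $\log U$ need only be paid for the large entries of $w$. The encoder chooses a point near $a$ from a shared random collection and stores its label. The decoder searches for that label among the points that are plausible given $b$. This is the sampling method of Braverman and Rao \cite{BR}, in the Poisson form of \cite{LA}. The use of bounded noise with a smooth density is borrowed from \cite{Raz,KORW}.

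\begin{lemma}\label{lem:asym}
There is a safe asymmetric procedure of size $O(V+Q\log U)$ that w.h.p.\ returns a pilot if
\begin{equation}\label{eq:VQ}
\|w\|_2^2\le V,\qquad\sum_i\min\{1,|w_i|^{p+1}\}\le Q.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:asym}.
\end{proof}

\subsection{Improving the Estimates Using Taylor Polynomials}

Substituting a noisy vector into $F$ introduces a bias. We reduce it with a Taylor polynomial estimator, following Ganguly \cite{Ganguly}. A constant degree will suffice.

Fix a pilot $\tilde w$ and a constant integer $m\ge2$, and take $3m-2$ independent vectors satisfying (\ref{eq:cov}). Let $q_i$ be the median of the $i$th entries of $2m-1$ of them, clipped to $[\tilde w_i-\frac14,\tilde w_i+\frac14]$. Denote the remaining vectors by $W^{(1)},\dots,W^{(m-1)}$. For a smooth function $F$, define
\[
\hat\Sigma_F(w)=\sum_{i=1}^U\sum_{l=0}^{m-1}\frac{F^{(l)}(q_i)}{l!}\prod_{j=1}^l\left(W_i^{(j)}-q_i\right).
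\]

\begin{lemma}\label{lem:taylor}
Let $\omega_i=\max\{|F^{(l)}(t)|:1\le l\le m,\ |t-w_i|\le\frac12\}$. Then
\[
\E\left|\hat\Sigma_F(w)-\sum_iF(w_i)\right|
\le C s\left(\sum_i\omega_i^2\right)^{1/2}+Cs^m\sum_i\omega_i.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:taylor}.
\end{proof}

For the two functions in (\ref{eq:decomp}),
\begin{equation}\label{eq:omega}
\omega_i\le C|w_i|^{p-1}\ind\{|w_i|\ge\tfrac12\}\ \ (F=F_0),\qquad
\omega_i\le C\,\ind\{|w_i|\ge\tfrac12\}\ \ (F=F_1).
\end{equation}

\section{An Estimator Based on the Dimension}\label{sec:dim}

{\em Resampling at rate $K$} is the following operation. For each coordinate $i$ and level $l\in\Z$, draw a shared, independent Poisson variable $N_{il}$ with mean $K2^{-lp}$. Replace $x$ by the vector $X$ that has $N_{il}$ copies of $2^lx_i$, and replace $y$ by the corresponding $Y$. For a function $G$ of two variables, provided the series converge absolutely,
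\begin{equation}\label{eq:poisson}
\begin{split}
\E\sum_eG(X_e,Y_e)&=K\sum_{i,l}2^{-lp}G(2^lx_i,2^ly_i),\\
\mathrm{Var}\sum_eG(X_e,Y_e)&=K\sum_{i,l}2^{-lp}G(2^lx_i,2^ly_i)^2.
\end{split}
\end{equation}
We evaluate these by the following geometric sums, valid for $\theta>0$:
\begin{equation}\label{eq:geo}
\begin{split}
&\sum_{l:\,2^l|t|\ge\theta}2^{-l\alpha}\le C|t/\theta|^\alpha\qquad(\alpha=p\text{ or }p-2),\\
&\sum_l2^{-lp}\min\{1,|2^lt|^{p+1}\}\le C|t|^p.
\end{split}
\end{equation}

Let $w^0=\eps^{-2/p}z$. Resample $\eps^{-2/p}x$ and $\eps^{-2/p}y$ at rate $1$, using only the levels $l\ge1$, and let $w^1$ be the difference. With $s=\eps^{1-2/p}$ and $m=\lceil p/(p-2)\rceil$, our first estimator is
\[
\hat d_D=\eps^2\left(\hat\Sigma_{F_0}(w^0)+\hat\Sigma_{F_1}(w^1)\right).
\]

\begin{lemma}\label{lem:dim}
Let $L$ be a constant and $k_D=D\log(1+\eps^{-2}D^{-2/p})$. If $d\le L$, then w.h.p.\ $|\hat d_D-d|=O(\eps)$. The size is $O(k_D)$ under the asymmetric strategy and $O(k_D(1+\eps^{2-4/p}\log D))$ under the symmetric strategy.
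\end{lemma}
\begin{proof}
See Appendix \ref{app:dim}.
\end{proof}

\section{An Estimator Based on the Margins}\label{sec:margin}

Now suppose $R<\infty$. Let $T_\lambda(t)=\mathrm{sign}(t)(|t|-\lambda)_+$, applied entrywise to vectors. After resampling over all levels, $T_\lambda X$ has finitely many nonzero entries, and their expected number is bounded independently of $D$. Define
\[
d_\lambda=\sum_{i=1}^D\sum_{l\in\Z}2^{-lp}F_1\left(T_\lambda(2^lx_i)-T_\lambda(2^ly_i)\right),
\]
so that $d_0=d$ by (\ref{eq:decomp}). The map $T_\lambda(t)$ is $1$-Lipschitz in each of $t$ and $\lambda$, and $F_1$ is Lipschitz and vanishes on $[-1,1]$. Hence, for real $u$ and $v$,
\begin{equation}\label{eq:lip}
|F_1(T_\lambda u-T_\lambda v)-F_1(T_{\lambda'}u-T_{\lambda'}v)|
\le C|\lambda-\lambda'|\,\ind\{|u-v|\ge1\}.
\end{equation}
Together with (\ref{eq:geo}), this gives $|d_\lambda-d|\le C\lambda d$.

The bias thus calls for $\lambda=\eps$, while the sampling variance calls for the rate $\eps^{-2}$. Making both choices at once is too expensive. We instead estimate differences between consecutive thresholds, with low rates at the low thresholds. This is the multilevel Monte Carlo idea \cite{Giles}, which Woodruff, Xie and Zhou \cite{WXZ} recently applied to the accuracy of a norm estimation oracle.

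Let $\kappa=\gamma/2$, $m=\lceil2/\kappa\rceil$ and $J=\lfloor\log(1/\eps)\rfloor$. For $0\le j\le J$, put
\[
\lambda_j=2^j\eps,\qquad K_j=4^{(1+\kappa)j},\qquad s_j=2^{(1-\kappa)j}\eps.
\]
At stage $j$ we resample at rate $K_j$, write $w^\lambda=T_\lambda X-T_\lambda Y$, and compute
\begin{equation}\label{eq:stage}
\frac1{K_j}\left(\hat\Sigma_{F_1}(w^{\lambda_j})-\hat\Sigma_{F_1}(w^{\lambda_{j+1}})\right)
\end{equation}
with $s=s_j$. The second term is omitted when $j=J$. To obtain vectors of finite length, we first hash the indices to $U=O((R/\eps)^{2p})$ shared random addresses and add entries with equal addresses. Let $\hat\mu_j$ be the median of $O(j+1)$ independent runs of stage $j$. Our second estimator is
\[
\hat d_R=\sum_{j=0}^J\hat\mu_j.
\]

\begin{lemma}\label{lem:margin}
Let $L$ be a constant and $k_R=R^{p-2}\eps^{-p}$. If $d\le L$ and $\|x\|_p,\|y\|_p\le R$, then w.h.p.\ $|\hat d_R-d|=O(\eps)$. The size is $O(k_R)$ under the asymmetric strategy and $O(k_R(1+\eps^\gamma\log(R/\eps)))$ under the symmetric strategy.
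\end{lemma}
\begin{proof}
See Appendix \ref{app:margin}.
\end{proof}

\section{Distant Pairs and Relative Errors}\label{sec:far}

The assumption $d\le L$ can be checked cheaply. The test combines thresholding with the random scaling of \cite{AKO,Andoni}.

\begin{lemma}\label{lem:far}
There are a constant $L>1$ and a test that, for $\|x\|_p,\|y\|_p\le R$, w.h.p.\ accepts if $d\le1$ and w.h.p.\ rejects if $d\ge L$. Its size is $O(\Lambda^{1-2/p})$ under the asymmetric strategy and $O(\Lambda^{1-2/p}\log(2\Lambda))$ under the symmetric strategy.
\end{lemma}
\begin{proof}
See Appendix \ref{app:far}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
If $\Lambda=D$, use $\hat d_D$. In this case $k_D=k^*$, and we have $2-4/p\ge\gamma$. Otherwise use $\hat d_R$, and note that $k^*=\Lambda\log(1+R^{-2})\ge k_R$. Output $1$ if the test rejects. If it accepts, output the smaller of $1$ and the estimate. In each of the cases $d\le1$, $1<d\le L$ and $d>L$, the output is w.h.p.\ within $O(\eps)$ of $\min\{d,1\}$.

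Since $k^*\ge\min\{\Lambda,\eps^{-2}\Lambda^{1-2/p}\}$, the test costs $O(k^*)$ and $O(k^*(1+\eps^2\log\Lambda))$ bits under the respective strategies. Finally, dividing $\eps$ by a constant increases all these bounds by at most constant factors.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rel} from Theorem \ref{thm:main}]
Let $r_j=2^jr$, for $j=0,1,\dots$ up to the index at which $4\le r_j<8$. Apply the theorem to $x/r_j$ and $y/r_j$, with $R=8/r_j$ and accuracy $\eps'=2^{-p-2}\eps$. Let $e_j$ be the median of $O(j+1)$ runs, so that all $e_j$ are accurate with probability at least $2/3$. As $k^*=O(R^{p-2}\eps^{-p})$ and $\sum_j(j+1)r_j^{2-p}=O(r^{2-p})$, the sizes are as claimed.

Output $e_jr_j^p$ for the first $j$ with $e_j\le1/2$. The last index qualifies, because $d\le2^p$. For the chosen $j$ we have $d<r_j^p$, so the error is at most $\eps'r_j^p$. This suffices if $j=0$. If $j>0$, then $e_{j-1}>1/2$ gives $r_j^p\le2^{p+2}d$, and the error is at most $\eps d$.

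Conversely, if $\hat d$ is as in the corollary, then $\min\{\hat d/r^p,1\}$ satisfies (\ref{eq:goal}) for the rows $x/r$ and $y/r$, with $R=1/r$. This proves optimality.
\end{proof}

To estimate all pairwise distances of $\mathbf{A}$ simultaneously, it suffices to take medians over $O(\log n)$ independent sketches.

\section{The Lower Bound}\label{sec:lower}

A query with one large entry turns an estimate of $d$ into an estimate of one entry of $x$, with error $O(\eps)$. The encoder does not know which entry will be probed, and a row of norm $R$ has room for about $\Lambda$ entries of order $\eps$. The large entry is the device of Li and Woodruff \cite{LW}, and the case $R=\infty$, $D\ge\eps^{-p}$ of the next lemma is essentially theirs. The information argument follows \cite{BJKS}. We give a proof that keeps track of the norms and covers all three regimes.

\begin{lemma}\label{lem:lower}
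Under the assumptions of Theorem \ref{thm:main}, $k_a=\Omega(k^*)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Conclusions}

For every real $p>2$, the cost of sketching the $l_p$ distance is governed by the effective dimension $\min\{D,(R/\eps)^p\}$. We determined this cost up to constant factors for the asymmetric strategy, and also for the symmetric strategy when $\eps^\gamma\log\Lambda$ is bounded. For $p=4$ and marginal norms comparable to the distance scale, both strategies use $O(\min\{\sqrt D\eps^{-2},\eps^{-4}\})$ bits per row, where the projections of \cite{Li08} use about $\sqrt D\eps^{-2}$ real numbers.

Two questions remain. One is whether symmetric sketches need the factor $\log\Lambda$ at constant accuracy. The other is whether the optimal size can be reached with polynomial-time decoding.

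\appendix

\section{Proof of Lemma \ref{lem:hash}}\label{app:hash}

Let $S=\{u'\in\Z^N:\|u'\|_2^2\le A\}$. The unit cubes centered at the points of $S$ lie in a ball of radius $\sqrt A+\sqrt N/2$. Comparing volumes gives $\log|S|=O(N\log(2+A/N))$.

Draw a shared $\alpha$ uniformly from $[0,1)^N$. The sketch of $u$ is $\langle\alpha,u\rangle$ modulo $1$, truncated to $\beta$ binary digits, and likewise for $v$. The decoder accepts $u'\in S$ if $\langle\alpha,u'\rangle$ is within $2^{-\beta}$, modulo $1$, of the difference of the sketches. It returns an accepted vector, or \fail{} if there is none.

If $u-v\in S$, it is accepted. For any other $u'\in S$, the number $\langle\alpha,u'-(u-v)\rangle$ is uniform modulo $1$, so $u'$ is accepted with probability at most $2^{2-\beta}$. It suffices to take $\beta=\lceil\log(4|S|/\eta)\rceil$. \qed

\section{Proof of Lemma \ref{lem:proj}}\label{app:proj}

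By {\em rounding} a number we mean replacing it at random by one of the two adjacent multiples of $s$, preserving the mean. The error is at most $s$ and has variance at most $s^2/4$. All roundings are independent. Let $k=\lceil4V/s^2\rceil\le5V/s^2$.

If $k\ge U$, round the entries of $a$ and $b$, and let $W$ be the difference. Then (\ref{eq:cov}) holds, and the integer vector $W/s$ has squared norm at most $2V/s^2+8U$. Apply Lemma \ref{lem:hash} to the concatenation of $t$ independent copies. The size is as claimed, since $V/(s^2U)\ge1/5$.

If $k<U$, draw shared, independent, uniform signs $\sigma_i$ and addresses $h(i)\in\{1,\dots,k\}$. Form the $k$ projections $\sum_{i:h(i)=j}\sigma_ia_i$ and round them. Do the same for $b$, let $\Delta\in s\Z^k$ be the difference, and put $W_i=\sigma_i\Delta_{h(i)}$. Then
\[
\langle c,W-w\rangle=\sum_{i<i'}\sigma_i\sigma_{i'}\ind\{h(i)=h(i')\}(c_iw_{i'}+c_{i'}w_i)
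+\sum_{j=1}^k\zeta_j\sum_{i:h(i)=j}\sigma_ic_i.
\]
Given $\sigma$ and $h$, the rounding errors $\zeta_j$ are independent and centered, with variance at most $s^2/2$. The mean is therefore zero, and the second moment is at most
\[
\frac2k\|c\|_2^2\|w\|_2^2+\frac{s^2}2\|c\|_2^2\le s^2\|c\|_2^2.
\]
Moreover $\E\|\Delta/s\|_2^2\le2V/s^2+8k=O(k)$. By Markov's inequality, the concatenation of $t$ independent copies of $\Delta/s$ has squared norm $O(tk)$ w.h.p. Lemma \ref{lem:hash} recovers it from $O(tk)$ bits. This is the claimed size, since now $V/(s^2U)\le1/4$. \qed

\section{Proof of Lemma \ref{lem:sym}}\label{app:sym}

For the second bound, apply Lemma \ref{lem:hash} to $\lfloor4a\rfloor$ and $\lfloor4b\rfloor$, with $A=32V+2U$, and divide the result by $4$.

For the first bound we begin with a Euclidean test of constant size (cf.\ \cite{KOR}). For a standard normal vector $g$,
\[
\E\cos\left(\langle g,w\rangle/\sqrt V\right)=\exp\left(-\|w\|_2^2/(2V)\right).
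\]
Store $\langle g,a\rangle/\sqrt V$ and $\langle g,b\rangle/\sqrt V$ modulo $2\pi$, to constant precision, for $O(1)$ independent choices of $g$. This w.h.p.\ separates $\|w\|_2^2\le V$ from $\|w\|_2^2\ge2V$. Return \fail{} if the test reports the latter.

Otherwise, apply Lemma \ref{lem:proj} with $2V$ in place of $V$, with $s=1/16$ and an odd $t=O(\log U)$, and return the entrywise median. Suppose $\|w\|_2^2\le2V$. Each estimate of $w_i$ errs by more than $1/4$ with probability at most $1/16$, so the median does so with probability at most $2^t16^{-t/2}=2^{-t}$. A union bound over $i$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:asym}}\label{app:asym}

Let $\nu=\lceil p\rceil$, and let $f$ be the probability density proportional to $(1-t^2)_+^\nu$. Define
\[
f_\theta(t)=f(t-\theta),\qquad g(t)=\left(1-\frac1U\right)f(t)+\frac1{\pi U(1+t^2)}.
\]
We first show that
\begin{equation}\label{eq:kl}
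\int f_\theta\ln\frac{f_\theta}g\le C\theta^2+C\min\{1,|\theta|^{p+1}\}\ln U+\frac2U.
\end{equation}
On the support of $f_\theta$ we have $f_\theta/g\le CU(1+\theta^2)$. This proves (\ref{eq:kl}) for $|\theta|\ge1/4$.

For $|\theta|<1/4$, let $G=\{t:|t|<1-|\theta|\}$. Outside $G$, both $f$ and $f_\theta$ are at most $C|\theta|^\nu$, and they vanish except on a set of length $4|\theta|$. Thus both give mass at most $C|\theta|^{\nu+1}$ to $G^c$, and $G^c$ contributes at most $C|\theta|^{p+1}\ln U$ to the integral. On $G$ we use $g\ge(1-1/U)f$ and $\ln u\le u-1$:
\[
\int_Gf_\theta\ln\frac{f_\theta}g\le\frac2U+\int_G\frac{(f_\theta-f)^2}f+\int_G(f_\theta-f).
\]
The last integral is at most $\int_{G^c}f\le C\theta^2$. If $t\in G$ and $|t'-t|\le|\theta|$, then $1-|t'|\le2(1-|t|)$, so $|f'(t')|\le C(1-|t|)^{\nu-1}$. Also $f(t)\ge(1-|t|)^\nu/C$. By the mean value theorem,
\[
\frac{(f_\theta(t)-f(t))^2}{f(t)}\le C\theta^2(1-|t|)^{\nu-2}\le C\theta^2,
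\]
and (\ref{eq:kl}) follows.

Consider the densities $P(\xi)=\prod_if(\xi_i-4a_i)$ and $P'(\xi)=\prod_ig(\xi_i-4b_i)$ on $\R^U$. Under (\ref{eq:VQ}), summing (\ref{eq:kl}) over $\theta=4w_i$ gives $\E_P\ln(P/P')=O(V+Q\log U)$. The negative part of $\ln(P/P')$ has mean at most $\E_P(P'/P)\le1$. By Markov's inequality, for $\xi\sim P$, w.h.p.
\begin{equation}\label{eq:lr}
\ln\frac{P(\xi)}{P'(\xi)}\le C(V+Q\log U).
\end{equation}

The shared randomness is a Poisson process of unit intensity on $\R^U\times(0,\infty)$, whose points $(\xi,t)$ carry independent uniform labels of $\beta$ bits. Among the points with $P(\xi)>0$, the encoder selects the point $(\xi^*,t^*)$ minimizing $t/P(\xi)$, and stores its label. The map $(\xi,t)\mapsto(\xi,t/P(\xi))$ produces a Poisson process of intensity $P(\xi)\,d\xi\,dt$. Hence $\xi^*\sim P$, and $t^*/P(\xi^*)$ is standard exponential.

The decoder lists the points with $t\le2^\ell P'(\xi)$. Their expected number is $2^\ell$. If exactly one listed point $(\xi,t)$ has the stored label, it returns $\xi/4-b$. Otherwise it returns \fail.

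For any $a$ and $b$, the probability that a listed point other than $(\xi^*,t^*)$ has the stored label is at most $2^{\ell-\beta}$. Since $\|\xi^*-4a\|_\infty\le1$, the vector $\xi^*/4-b$ is a pilot. The procedure is therefore safe with $\beta=\ell+O(1)$. Under (\ref{eq:VQ}), inequality (\ref{eq:lr}) shows that $(\xi^*,t^*)$ is w.h.p.\ listed for a suitable $\ell=O(V+Q\log U)$. \qed

\section{Proof of Lemma \ref{lem:taylor}}\label{app:taylor}

The clipping interval contains $w_i$. Hence $|q_i-w_i|\le1/2$, and clipping does not increase the error. At least $m$ of the $2m-1$ estimates err by as much as their median does. Thus $|q_i-w_i|^m$ is bounded by the sum, over all sets of $m$ estimates, of the product of their absolute errors. By independence and (\ref{eq:cov}),
\[
\E|q_i-w_i|^m\le\binom{2m-1}ms^m.
\]

Write $W_i^{(j)}-q_i=(w_i-q_i)+e_i^{(j)}$ and expand the products in $\hat\Sigma_F(w)$. The terms without any factor $e_i^{(j)}$ form the Taylor polynomials of $F$ at $q_i$, evaluated at $w_i$. Their sum differs from $\sum_iF(w_i)$ by at most $\sum_i\omega_i|q_i-w_i|^m$, whose mean is at most $Cs^m\sum_i\omega_i$.

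The other terms form a constant number of sums $\sum_ic_i\prod_{j\in S}e_i^{(j)}$, where $S$ is nonempty, $c$ is a function of $q$, and $|c_i|\le\omega_i$. Condition on $q$ and on all but one of the vectors $e^{(j)}$, $j\in S$, and apply (\ref{eq:cov}). Then average over the other vectors. This gives
\[
\E\left(\sum_ic_i\prod_{j\in S}e_i^{(j)}\right)^2\le s^{2|S|}\sum_i\omega_i^2\le s^2\sum_i\omega_i^2.
\]
The Cauchy--Schwarz inequality completes the proof. \qed

\section{Proof of Lemma \ref{lem:dim}}\label{app:dim}

We have $\|w^0\|_p^p=\eps^{-2}d\le L\eps^{-2}$. By (\ref{eq:decomp}), (\ref{eq:poisson}) and (\ref{eq:geo}), the quantity
\[
\eps^2\left(\sum_iF_0(w_i^0)+\sum_eF_1(w_e^1)\right)
\]
has mean $d$ and variance at most $C\eps^4\|w^0\|_p^p=O(\eps^2)$. It remains to estimate each of the two sums within $O(1/\eps)$.

H\"older's inequality gives $\|w^0\|_2^2\le C\eps^{-4/p}D^{1-2/p}$. Also
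\[
\E\|w^1\|_2^2=\sum_{l\ge1}2^{-l(p-2)}\|w^0\|_2^2\le C\|w^0\|_2^2,
\]
and the expected length of $w^1$ is at most $D$. We use (\ref{eq:omega}) for both vectors. For $w^0$ we also use $\|w^0\|_{2p-2}\le\|w^0\|_p$, and for $w^1$ we use (\ref{eq:poisson}), (\ref{eq:geo}) and Markov's inequality. It follows that w.h.p.\ both vectors, padded with zeros to length $U=O(D)$, satisfy (\ref{eq:VQ}) with
\[
V=C\eps^{-4/p}D^{1-2/p},\qquad Q=C\eps^{-2},
\]
and also satisfy
\[
\sum_i\omega_i\le C\eps^{-2},\qquad\left(\sum_i\omega_i^2\right)^{1/2}\le C\eps^{-2+2/p}.
\]
Condition on such a resampling, and on the pilots given by Lemma \ref{lem:sym} or \ref{lem:asym}. Since $s=\eps^{1-2/p}$ and $s^m\le\eps$, Lemma \ref{lem:taylor} and Markov's inequality give the required error $O(1/\eps)$ w.h.p.

Since $V/s^2=C\eps^{-2}D^{1-2/p}$, the projections of Lemma \ref{lem:proj} cost $O(k_D)$ bits. If $D\le\eps^{-p}$, the pilots cost $O(U\log(2+V/U))=O(k_D)$ bits under either strategy. If $D>\eps^{-p}$, then $k_D\ge\eps^{-2}D^{1-2/p}$. In this case the symmetric pilots cost
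\[
O(V\log U)=O\left(k_D\,\eps^{2-4/p}\log D\right)
\]
bits, and the asymmetric pilots cost $O(V+\eps^{-2}\log D)=O(k_D)$ bits. \qed

\section{Proof of Lemma \ref{lem:margin}}\label{app:margin}

Let $\mu_j=d_{\lambda_j}-d_{\lambda_{j+1}}$ for $j<J$, and $\mu_J=d_{\lambda_J}$. Then $\sum_j\mu_j=d_\eps=d+O(\eps)$. Put $\eps_j=2^{-\kappa j}\eps$. From $2^j\le1/\eps$ and the choice of parameters,
\begin{equation}\label{eq:param}
\frac{s_j}{\sqrt{K_j}}\le\frac{\lambda_j}{\sqrt{K_j}}=\eps_j,\qquad s_j\le\eps^\kappa,\qquad s_j^m\le\eps^2\le\eps_j.
\end{equation}
We show that one run of stage $j$ is w.h.p.\ within $O(\eps_j)$ of $\mu_j$, with constants independent of $j$.

\paragraph{The sampling error.}
Replace each $\hat\Sigma_{F_1}$ in (\ref{eq:stage}) by the exact sum. By (\ref{eq:poisson}), the result has mean $\mu_j$. Each summand is at most $C\lambda_j\ind\{|X_e-Y_e|\ge1\}$ in absolute value. For $j<J$ this is (\ref{eq:lip}). For $j=J$ it holds because $F_1$ is bounded and $\lambda_J>1/2$. By (\ref{eq:poisson}) and (\ref{eq:geo}), the variance is at most $C\lambda_j^2d/K_j=O(\eps_j^2)$.

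\paragraph{The thresholded vectors.}
Let $\lambda\ge\lambda_j$ be a threshold used in the stage, and let $M_i=\max\{|x_i|,|y_i|\}$, so that $\sum_iM_i^p\le2R^p$. A copy of coordinate $i$ at level $l$ vanishes in both $T_\lambda X$ and $T_\lambda Y$ unless $2^lM_i>\lambda$. The union of their supports therefore has expected size at most
\[
CK_j(R/\lambda_j)^p=C(R/\eps)^p2^{-(p-2-2\kappa)j}\le C(R/\eps)^p.
\]
With $U=O((R/\eps)^{2p})$ addresses, the hashing is w.h.p.\ injective on this union. It then only rearranges the nonzero entries.

Next, $|w_e^\lambda|\le|X_e-Y_e|$. By (\ref{eq:poisson}), (\ref{eq:geo}) and H\"older's inequality,
\begin{align*}
\E\|w^\lambda\|_2^2
&\le K_j\sum_iz_i^2\sum_{l:\,2^lM_i\ge\lambda_j}2^{-l(p-2)}
\le CK_j\lambda_j^{2-p}\sum_iz_i^2M_i^{p-2}\\
&\le CK_j\lambda_j^{2-p}d^{2/p}(2R^p)^{1-2/p}.
\end{align*}
The same formulas and (\ref{eq:omega}) bound the means of $\sum_e\min\{1,|w_e^\lambda|^{p+1}\}$, $\sum_e\omega_e$ and $\sum_e\omega_e^2$ by $CK_jd$. Thus, w.h.p., condition (\ref{eq:VQ}) holds with
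\[
V_j=CK_j(R/\lambda_j)^{p-2},\qquad Q_j=CK_j,
\]
and both $\sum_e\omega_e$ and $\sum_e\omega_e^2$ are $O(K_j)$.

\paragraph{The estimation error.}
Condition on these events and on the pilots. By Lemma \ref{lem:taylor} and (\ref{eq:param}), using $\hat\Sigma_{F_1}$ in (\ref{eq:stage}) w.h.p.\ adds an error of
\[
O\left(\frac{s_j\sqrt{K_j}+s_j^mK_j}{K_j}\right)=O(\eps_j).
\]
Choose the constants so that one run succeeds with probability at least $2/3$. The median of $O(j+1)$ runs then fails with probability at most $\eta2^{-j-1}$. A union bound and $\sum_j\eps_j=O(\eps)$ prove the error bound.

\paragraph{The size.}
In one run, the projections cost $O(B_j)$ bits, where
\[
B_j=\frac{V_j}{s_j^2}=Ck_R2^{-(p-2-4\kappa)j}\le Ck_R2^{-4\kappa j},
\]
because $p-2\ge8\kappa$. By (\ref{eq:param}), $V_j\le\eps^\gamma B_j$, so the symmetric pilots cost $O(B_j\eps^\gamma\log(R/\eps))$ bits. Since $\lambda_j\le1$, we have $Q_j\le CR^{2-p}V_j$. The asymmetric pilots therefore cost
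\[
O(V_j+Q_j\log U)=O\left(B_j+B_j\eps^\gamma R^{2-p}\log(R/\eps)\right)=O(B_j)
\]
bits. Finally, $\sum_j(j+1)B_j=O(k_R)$. \qed

\section{Proof of Lemma \ref{lem:far}}\label{app:far}

Let $v_i=(\eta/\xi_i)^{1/p}$, where the $\xi_i$ are shared, independent and uniform on $(0,1)$. Then $\Pr(v_i|t|>\theta)=\min\{1,\eta|t/\theta|^p\}$. Put $a_i=T_1(v_ix_i)$ and $b_i=T_1(v_iy_i)$, so that
\[
v_i|z_i|-2\le|w_i|\le v_i|z_i|.
\]
The union of the supports has expected size at most $\min\{D,2R^p\}\le2\Lambda$. Hash the indices to $U=O(\Lambda^2)$ addresses. W.h.p.\ there is no collision within this union. Run the procedure of Lemma \ref{lem:sym} or \ref{lem:asym} with $V=C\Lambda^{1-2/p}$ and $Q=C$, which has the stated size. Accept if it returns a vector $\tilde w$ with $\|\tilde w\|_\infty\le3/2$.

Suppose $d\le1$. Then $\|w\|_\infty\le1$ except with probability $\eta$. With $M_i=\max\{|x_i|,|y_i|\}$, integration over $\xi_i$ and H\"older's inequality give
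\begin{align*}
&\E\|w\|_2^2\le C\sum_iz_i^2\min\{1,M_i^{p-2}\}\le C\min\{D^{1-2/p},R^{p-2}\}\le C\Lambda^{1-2/p},\\
&\E\sum_i\min\{1,|w_i|^{p+1}\}\le\sum_i\int_0^1(p+1)\theta^p\Pr(v_i|z_i|>\theta)\,d\theta\le p+1.
\end{align*}
Hence w.h.p.\ (\ref{eq:VQ}) holds, a pilot is returned, and the test accepts.

Suppose $d\ge L$. The probability that $v_i|z_i|\le4$ for every $i$ is at most $\exp(-\eta4^{-p}L)$, which is at most $\eta$ for a large constant $L$. Outside this event $\|w\|_\infty>2$, so every pilot has an entry exceeding $7/4$ in absolute value. Because the procedure is safe, the test w.h.p.\ rejects.

In both cases the total failure probability is at most an absolute constant times $\eta$, and we may decrease $\eta$ accordingly. \qed

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

Let $S$ be a sketch of $x$ of $k$ bits satisfying (\ref{eq:goal}), and let $\rho$ be the shared randomness. We use three standard facts about the Hellinger distance, defined by $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ (see \cite{BJKS}). It is a metric. The total variation distance is at most $\sqrt2h$. If $B$ is a fair bit and $Z$ has law $P_B$ given $B$, then $I(Z;B)\ge h^2(P_0,P_1)$.

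\paragraph{A bound of order $\min\{\Lambda,\eps^{-2}\Lambda^{1-2/p}\}$.}
Put
\[
N=\min\left\{D,\lfloor(R\eps_0/\eps)^p\rfloor\right\}=\Theta(\Lambda),\qquad
\sigma=\frac{N^{-1/p}}8,\qquad m=\left\lceil\frac{4^p\eps}\sigma\right\rceil.
\]
Only the first $N$ coordinates will be nonzero. Independently for each of them, let $y_i$ be uniform on $\{\sigma,3\sigma,\dots,(2m-1)\sigma\}$, and let $x_i=y_i\pm\sigma$ with a fair sign. All entries lie in $[0,2m\sigma]$, and
\[
2m\sigma\le2\sigma+2\cdot4^p\eps\le\frac12,\qquad
\|x\|_p,\|y\|_p\le2m\sigma N^{1/p}\le\frac14+\frac R4.
\]
The $x_i$ are independent given $y$ and $\rho$, so
\[
k\ge I(S;x\mid y,\rho)\ge\sum_{i=1}^NI(S;x_i\mid y,\rho).
\]

Fix $i$, and let $y_{-i}$ denote $y$ without its $i$th entry. For $0\le t\le m$, let $P_t$ be the law of $(S,y_{-i},\rho)$ given $x_i=2t\sigma$. Further conditioning on $y_i$ does not change this law, and $(y_{-i},\rho)$ is independent of $(x_i,y_i)$. By the facts above and the Cauchy--Schwarz inequality,
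\[
I(S;x_i\mid y,\rho)\ge\frac1m\sum_{t=1}^mh^2(P_{t-1},P_t)\ge\frac{h^2(P_0,P_m)}{m^2}.
\]

From $y_{-i}$, form the query $y'$ by setting its $i$th entry to $-1/4$. Then $\|y'\|_p\le R$, and
\[
\|x-y'\|_p^p=(N-1)\sigma^p+(1/4+x_i)^p\le8^{-p}+(3/4)^p<1.
\]
The values at $x_i=0$ and at $x_i=2m\sigma$ differ by at least $p4^{1-p}\cdot2m\sigma>2\eps$. The decoder thus distinguishes $P_0$ from $P_m$, with success probability at least $2/3$ under each. Their total variation distance is at least $1/3$, and so $h^2(P_0,P_m)\ge1/18$. We conclude that
\[
k\ge\frac N{18m^2}=\Omega\left(\min\{\Lambda,\eps^{-2}\Lambda^{1-2/p}\}\right).
\]
This is $\Omega(k^*)$ whenever $\eps^{-2}\Lambda^{-2/p}$ is bounded by a constant.

\paragraph{The remaining case.}
Suppose $\eps^{-2}\Lambda^{-2/p}$ exceeds a large constant. Then $\Lambda=D$, because $R\ge1$. Put $\Delta=4^p\eps$ and $H=\lfloor1/(4\Delta D^{1/p})\rfloor$. We may assume $H\ge64$. Let the $x_i$ be independent and uniform on $\{0,\Delta,\dots,(H-1)\Delta\}$, so that $\|x\|_p\le1/4$.

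Run the decoder on two queries: the zero vector, and the vector whose only nonzero entry is $-1/4$ in position $i$. Both distances are less than $1$, and their $p$th powers differ by
\[
\psi(x_i)=(1/4+x_i)^p-x_i^p.
\]
With probability at least $1/3$ both answers are accurate, and they give $\psi(x_i)$ within $2\eps$. Since $\psi'\ge p4^{1-p}$ on $[0,\infty)$, the possible values of $\psi(x_i)$ are more than $4\eps$ apart. Hence $x_i$ is recovered with probability at least $1/3$. Fano's inequality gives
\[
I(S;x_i\mid\rho)\ge\frac13\log H-1\ge\frac16\log H.
\]
Summing over the independent coordinates, $k\ge\frac16D\log H=\Omega(k^*)$. \qed

\end{document}
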